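# Balanced allocation with priorities: when doubly exponential decay survives

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $d$-way balanced allocation on $n$ servers, queue depths decay doubly exponentially and the deepest queue holds about $\log_d\ln n$ jobs. We ask when this remains true if jobs have priorities and each priority compares queues by its own weighted count of their jobs. We assume Poisson arrivals, exponential service, and fixed $d\ge2$, weights and number of priorities. Put two priorities in one group if each counts the other, directly or indirectly, and let $\ell=\ln\ln n$. We find exactly three regimes:

1. **Agreement:** If each group agrees on how to weigh its own jobs and ignores all others, the maximum depth is $\Theta(\ell)$.
2. **Hierarchy:** If each group agrees internally but some groups count others, it is $\Theta(\ell^r/(\ln \ell)^{r-1})$, where $r\geq2$ is the length of the longest chain of groups.
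3. **Disagreement:** If some group disagrees internally, it is $\exp((1+o(1))\sqrt{2\ell\ln\gamma})$, for a growth rate $\gamma>1$ determined by the weights.

The lower bounds hold at every load $\lambda<1$. The upper bounds hold in steady state under a uniform stability condition. We prove this condition for all such strategies when $\lambda<1/d$. We also prove it for every $\lambda<1$ when all weights are positive, or when no priority counts a lower one and ties are broken at random. In particular, sending each job to the probed queue with the fewest jobs ahead of it loses the $O(\log\log n)$ guarantee.

## 1 Introduction

A scheduler that handles several priorities must decide what "least loaded" means. An urgent job is not delayed by background work, while a background job waits for everything. It is therefore natural to let each priority measure load in its own way.

Diwan, Raghavan and Upfal [7] propose four such strategies, motivated by large production services. Their simulations with 1000 queues show little difference among the four. They analyze one, called *Independent*, and conclude that doubly exponential decay persists in the presence of priorities. This leaves open which ways of measuring load preserve the decay, and what replaces it when it fails.

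We study this question for all strategies that compare nonnegative weighted counts of jobs, allowing a bounded comparison error. The classical guarantee turns out to be exceptional. With three priorities, the *CumulativeThenTotal* strategy of [7] has a queue of depth at least
$$(1-o(1))\,\frac{(\ln\ln n)^3}{12\,\ln d\,(\ln\ln\ln n)^2}$$
with high probability, at every load. Under *Independent*, the maximum is $(3+o(1))\log_d\ln n$.

Section 2 defines the model, and Section 3 recalls the case of one priority. The new results follow.

**Classifying the strategies:** Section 4 determines the tail of each priority and the maximum depth for every uniformly stable strategy. We obtain the leading constant when comparisons are exact and no two priorities count each other, directly or indirectly. In the disagreement regime we obtain the constant in the exponent. The lower bounds on the maximum depth need no stability assumption.

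**Stability:** Section 5 proves uniform stability for every strategy when $\lambda<1/d$, and for *tiered* strategies at every $\lambda<1$. All three regimes occur among tiered strategies.

**The four strategies:** Section 6 applies these results to the strategies of [7]. Two of them break ties by total depth and are not tiered. For those two, our upper bounds at $\lambda\ge1/d$ remain conditional on uniform stability.

Section 7 discusses earlier work.

## 2 Framework

### 2.1 The core model

There are $n$ queues and priorities $0,\dots,K-1$, with $0$ the highest. Jobs of priority $p$ arrive as a Poisson process of rate $\lambda_pn$, where $\lambda_p>0$ and $\lambda=\sum_p\lambda_p<1$. Each queue has a rate-one Poisson process of *ticks*. At a tick, a job of the highest priority present departs.

The state of queue $i$ is its vector of job counts $X_i\in\mathbb N^K$, and its *depth* is $|X_i|=\sum_pX_{i,p}$. We write $e_p$ for a unit vector and $\mathbf 1$ for the all-ones vector.

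All parameters are fixed as $n\to\infty$, and $C$ denotes a constant whose value may change. "W.h.p." means with probability tending to one.

### 2.2 Linear strategies

Let $W=(w_{pq})$ be a nonnegative matrix with positive diagonal, and let $b\ge0$ be the *fuzz*. Priority $p$ gives a queue in state $y$ the *score*
$$S_p(y)=\sum_q w_{pq}y_q .$$
An arriving job probes $d\ge2$ independent uniform queues and joins one whose score is within $b$ of the smallest score probed. A *tie rule* makes the choice. It may be any randomized function of the job's priority and the list of probed states.

Draw an arc $p\to q$ if $p\ne q$ and $w_{pq}>0$.

- A *group* is a strongly connected component of this graph.
- A group is *consistent* if its submatrix of $W$ has rank one. A single priority forms a consistent group.
- $D(p)$ is the set of priorities reachable from $p$, including $p$.
- The *height* $r(p)$ is the largest number of groups met by a path starting at $p$.

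Rescaling rows only changes the fuzz, and it preserves $b=0$. We may therefore assume that in each consistent group $\Gamma$ we have $w_{pq}=w_{qq}$ for $p,q\in\Gamma$, and $\max_{q\in\Gamma}w_{qq}=1$. Put $S_\Gamma(y)=\sum_{q\in\Gamma}w_{qq}y_q$.

### 2.3 Metrics

Let $\ell=\ln\ln n$. For $x\le\ell$, let $Q_p(x)$ be the $\lceil n\exp(-e^x)\rceil$-th largest of $X_{1,p},\dots,X_{n,p}$. Doubly exponential decay means that $Q_p(x)=O(x)$. The largest count of priority $p$ is $Q_p(\ell)$. Let $M=\max_i|X_i|$.

We write $Q_p(x)\sim\phi(x)$ if for every $\varepsilon>0$ there is an $x_0$ such that, w.h.p., $|Q_p(x)/\phi(x)-1|\le\varepsilon$ for all $x\in[x_0,\ell]$. We use $\Theta$ in the same uniform sense.

The system is **uniformly stable** if it has a steady state for all large $n$, and there is a $c>0$ for which the following holds w.h.p. in steady state:

> For all $s\in[-\ln^2n,0]$ and $T\ge1/c$, at most $ne^{-cT}+n^{1/3}$ queues are nonempty throughout $[s-T,s]$. If $T\ge c^{-1}\ln n$, none is.

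This asks only for an exponential tail of busy periods, which random allocation ($d=1$) already has.

### 2.4 A Poisson construction

Jobs of priority $p$ join a given queue at rate at most $d\lambda_p$. Give each queue and priority an independent Poisson process of *points* of rate $d\lambda_p$, with uniform *marks* in $[0,1]$. A point becomes an arrival if its mark is at most the current joining rate divided by $d\lambda_p$. This constructs the process, and it gives the following rule.

> **Mark rule.** If a job can join queue $i$ only when all its probes lie in a set of $\sigma n$ queues, then a point accepted at $i$ has mark at most $\sigma^{d-1}$.

## 3 Baseline: one priority

For $K=1$ and $b=0$, the limiting fraction of queues with at least $k$ jobs is $\lambda^{(d^k-1)/(d-1)}$ [12, 15], and $M=\ell/\ln d+O(1)$ w.h.p. [11]. For balls into bins with two choices and a large comparison error $b\le\ln n$, Los and Sauerwald [10] show that the gap is of order $\ell\,b/\ln b$.

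The last result suggests what to expect, although our proofs do not use it. If priority 1 counts jobs of priority 0, those jobs act as a comparison error. In the extreme queues this error is itself of order $\ell$, which suggests depth $\ell^2/\ln\ell$. If two priorities count each other inconsistently, each one's error feeds the other's.

## 4 Classifying the strategies

Let $\phi_r(x)=x^r/(\ln x)^{r-1}$. When the graph on $D(p)$ is acyclic, define
$$c_p=\frac1{\ln d}\quad\text{if }r(p)=1,\qquad c_p=\frac1{r(r-1)}\sum_{q:\,r(q)=r-1}w_{pq}c_q\quad\text{if }r(p)=r\ge2 .$$

For a positive vector $u$, let $R(u)$ be the set of real vectors $y\ge0$ with the following property. Some list $q_1,\dots,q_m$ of distinct priorities contains the support of $y$ and satisfies
$$\sum_{i\le j}w_{q_jq_i}y_{q_i}\le u_{q_j}\qquad(1\le j\le m).$$
These are the states that can be filled while no priority $q$ pushes its own score above $u_q$. Put
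$$F_p(u)=\max_{y\in R(u)}S_p(y),\qquad \gamma_p=\lim_{j\to\infty}\big(F^j(\mathbf 1)_p\big)^{1/j}.$$

**Theorem 1.** *Consider a uniformly stable linear strategy in steady state.*

1. *If all groups in $D(p)$ are consistent, then $Q_p(x)=\Theta(\phi_{r(p)}(x))$. If moreover $b=0$ and the graph on $D(p)$ is acyclic, then $Q_p(x)\sim c_p\phi_{r(p)}(x)$.*
2. *Otherwise $\gamma_p>1$ and $\ln Q_p(x)\sim\sqrt{2x\ln\gamma_p}$.*
3. *The maximum depth satisfies the following w.h.p. If all groups are consistent and $r=\max_pr(p)$, then $M=\Theta(\phi_r(\ell))$. If moreover $b=0$ and the graph is acyclic, then*
$$M=(1+o(1))\,\phi_r(\ell)\sum_{p:\,r(p)=r}c_p .$$
*If some group is inconsistent, then $\ln M=(1+o(1))\sqrt{2\ell\ln\gamma}$, where $\gamma$ is the largest $\gamma_p$ in part 2.*

**Theorem 2.** *The lower bounds on $M$ in Theorem 1(3) hold w.h.p. for every linear strategy, at any given time $t\ge2$, from any initial state.*

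### 4.1 The growth rate

**Lemma 3.** *The limit $\gamma_p$ exists and equals $\lim_j m_j^{1/j}$, where $m_j=\max_{q\in D(p)}F^j(\mathbf 1)_q$. For every $\gamma'>\gamma_p$ there is a positive vector $v$ with $F(v)\le\gamma'v$ on $D(p)$. If $D(p)$ contains an inconsistent group, then $\gamma_p>1$.*

*Proof.* The map $F$ is monotone and positively homogeneous, hence continuous on positive vectors. It satisfies
$$\max_q\frac{w_{pq}u_q}{w_{qq}}\le F_p(u)\le\sum_q\frac{w_{pq}u_q}{w_{qq}}, \tag{1}$$
and in particular $F(u)\ge u$. Priorities that $p$ does not count can be deleted from a list without changing $S_p$. So $F$ acts on vectors indexed by $D(p)$.

We have $m_{j+j'}\le m_jm_{j'}$, so $m_j^{1/j}$ converges. Applying (1) along a path gives $F^{j+K}(\mathbf 1)_p\ge m_j/C$. This proves the first claim.

For the second, choose $k$ with $m_k\le(\gamma')^k$. The coordinatewise minimum $v=\min_{0\le j<k}(\gamma')^{-j}F^j(\mathbf 1)$ then satisfies $F(v)\le\gamma'v$.

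For the third, it suffices to treat the case in which $W$ is a single inconsistent group, since restricting to a group can only decrease $F$. Suppose that $F(u)=u$ for some $u>0$. Rescale rows and columns so that $u=\mathbf 1$ and the diagonal entries are 1. By (1), all entries are at most 1.

If $p\to q$, then $e_p+(1-w_{qp})e_q\in R(\mathbf 1)$. Its $p$-score is $1+w_{pq}(1-w_{qp})$, so $w_{qp}=1$. Hence $W$ is a symmetric 0–1 matrix. If $p\to q$ and $p\to q'$ but $w_{qq'}=0$, then $e_q+e_{q'}\in R(\mathbf 1)$ has $p$-score 2, which is impossible. By connectivity $W$ is the all-ones matrix, contradicting inconsistency.

Thus $|F(u)|>|u|$ for all $u>0$. By (1) and strong connectivity, the normalized iterates of $\mathbf 1$ stay in a compact set of positive vectors. On this set $|F(u)|/|u|$ is bounded away from 1, so $\gamma_p>1$. ∎

We will also use two constants for each group $\Gamma$ that reaches only consistent groups. At height 1, let $\underline c_\Gamma=1/\ln d$ and $\bar c_\Gamma=(1+b)/\ln d$. At height $r\ge2$, let
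$$\bar c_\Gamma=\frac1{r(r-1)}\max_{p\in\Gamma}\sum_{q:\,r(q)=r-1}\frac{w_{pq}\bar c_q}{w_{qq}},$$
where $\bar c_q$ is the constant of the group of $q$. Define $\underline c_\Gamma$ by the same recursion, keeping only the largest term from each group in the sum. Both constants are positive, and both equal $c_p$ in the acyclic case with $b=0$.

Finally, if $x^+-x\sim(r-1)\ln x$, differentiation gives
$$\phi_r(x^+)-\phi_r(x)\sim r(r-1)\,\phi_{r-1}(x). \tag{2}$$

### 4.2 Lower bounds

Define the *price* $\pi(y)$ of a state as the smallest number obtainable from $\pi(0)=1$ and the rule
$$\pi(y+e_p)\le1+\pi(y)+(d-1)\pi(z)\qquad\text{if }z=y\text{ or }S_p(z)>S_p(y)+b .$$
If a job's first probe is in state $y$ and its other probes are in state $z$, it creates a queue in state $y+e_p$, whatever the tie rule.

**Lemma 4.** *Suppose that at least $\alpha n$ queues are empty at time $t-1$. Let $N$ be an integer with $\pi(y)\le N$, and put $\zeta=\alpha e^{-d-1}\min_p\lambda_p/(2N)$. If $\zeta^N\ge n^{-1/2}$, then with probability $1-Ne^{-\Omega(\sqrt n)}$ at least $\zeta^Nn$ queues are in state $y$ at time $t$.*

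*Proof.* Divide $[t-1,t]$ into $N$ equal slots. An optimal derivation of $y$ involves at most $N$ states. We show, by induction on price, that each such state $y'$ is occupied by at least $\zeta^{\pi(y')}n$ queues from the end of slot $\pi(y')$ until $t$.

A queue leaves its state at rate at most $d+1$, so the claim for the empty state follows from a Chernoff bound.

Suppose $y'=y''+e_p$ is derived using $z$. While the claims for $y''$ and $z$ hold, queues enter $y'$ during slot $\pi(y')$ at rate at least
$$\lambda_pn\,\zeta^{\pi(y'')+(d-1)\pi(z)}=\lambda_pn\,\zeta^{\pi(y')-1}.$$
So the number of queues in state $y'$ dominates an infinite-server queue with this input and service rate $d+1$. The number of its customers that arrive during the slot and stay until $t$ is Poisson, with mean at least $2\zeta^{\pi(y')}n\ge2\sqrt n$. A Chernoff bound completes the step. ∎

Let $h_p(x)=\max\{S_p(y):\pi(y)\le e^x\}$. Taking $z=y$ repeatedly gives $\pi(ke_p)\le2d^k$. Taking for $z$ a state that attains $h_q(x)$ gives the following rule.

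> **Filling rule.** Add $m$ jobs to a state one at a time, so that each added job, of priority $q$, leaves $S_q\le h_q(x)-b$. Then the price rises by at most $dme^x$.

**Lemma 5.** *As $x\to\infty$, we have $h_p(x)\ge(1-o(1))\underline c_p\phi_{r(p)}(x)$ in case 1 of Theorem 1, and $\ln h_p(x)\ge(1-o(1))\sqrt{2x\ln\gamma_p}$ in case 2.*

*Proof.* Fix a small $\varepsilon>0$.

*Consistent groups.* We use induction on height. At height 1, apply $\pi(ke_q)\le2d^k$ to a member $q$ of the group with $w_{qq}=1$.

Let $\Gamma$ have height $r\ge2$. Take the priority $p\in\Gamma$ and the set $\mathcal Q$ of priorities that appear in the sum defining $\underline c_\Gamma$. A member of $\mathcal Q$ counts neither $p$ nor any other member of $\mathcal Q$.

Suppose $\pi(ke_p)\le e^x$, with $x$ large. For each $q\in\mathcal Q$, add $\lfloor(1-\varepsilon)\underline c_q\phi_{r-1}(x)/w_{qq}\rfloor$ jobs of priority $q$. By induction the filling rule applies with $x-r\ln x$ in place of $x$. The price therefore rises by $O(x^{r-1}e^x/x^r)\le e^x$. The new state has price at most $2e^x$ and $p$-score $kw_{pp}+\Delta$, where
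$$\Delta\sim(1-\varepsilon)\,r(r-1)\,\underline c_\Gamma\,\phi_{r-1}(x).$$

Now return to $ke_p$, and apply the filling rule with $x+\ln2$. For $k^+=k+\lfloor(\Delta-b)/w_{pp}\rfloor$ it gives
$$\pi(k^+e_p)\le Cx^{r-1}e^x=:e^{x^+}.$$
By (2), $(k^+-k)w_{pp}\ge(1-2\varepsilon)\underline c_\Gamma(\phi_r(x^+)-\phi_r(x))$. Iterate and sum these increments. Every member of $\Gamma$ gives $ke_p$ the score $kw_{pp}$, so the bound follows for all of them.

*An inconsistent group.* Work on $D(p)$. For a large constant $B$, put
$$u^0=B\mathbf 1,\qquad u^{j+1}=\max\{(1-2\varepsilon)F(u^j),\,B\mathbf 1\}.$$
Then $B(1-2\varepsilon)^jF^j(\mathbf 1)\le u^j\le BF^j(\mathbf 1)$. Choose $x_0$ with $h(x_0)\ge u^0$.

Suppose $h(x_j)\ge u^j$. Take $y\in R(u^j)$ attaining $F_q(u^j)$, and round $(1-\varepsilon)y$ down. If $\varepsilon B\ge b$, the filling rule builds this state, in the order of its list, at price at most $C|u^j|e^{x_j}$. Its $q$-score is at least $(1-\varepsilon)F_q(u^j)-C$, which is at least $(1-2\varepsilon)F_q(u^j)$ for large $B$.

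Thus $h(x_{j+1})\ge u^{j+1}$ with $x_{j+1}=x_j+\ln(C|u^j|)$. By Lemma 3,
$$x_j\le(\tfrac12+o(1))j^2\ln\gamma_p,\qquad \ln h_p(x_j)\ge j\big(\ln\gamma_p+\ln(1-2\varepsilon)-o(1)\big).$$
Let $\varepsilon\to0$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Let $\underline h_p(x)=e^{O(\sqrt x)}$ be the bound in Lemma 5. By the filling rule, the state consisting of $\lfloor(\underline h_p(x)-b)/w_{pp}\rfloor$ jobs of priority $p$ has price at most $e^{x+O(\sqrt x)}$. In the acyclic case, priorities of maximal height do not count each other. Their jobs can therefore all be placed in one state within the same price bound.

Replacing $x$ by $(1-o(1))x$ changes none of the claimed asymptotics. It remains to realize states of price $e^{(1-o(1))x}$.

Under uniform stability, w.h.p. half of the queues have bounded depth at time $-2$. Indeed, most were recently empty and have had boundedly many points since. Each of them is emptied during $[-2,-1]$ with probability bounded below, so Lemma 4 applies with constant $\alpha$. For integers $x\in[x_0,\ell]$, take $N=\lfloor e^x/x^2\rfloor$. Then $\zeta^N\ge\exp(-e^x/2)\ge n^{-1/2}$. A union bound over $x$ gives the lower bounds of Theorem 1.

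For Theorem 2, let $m=\lceil\exp(\ell^{2/3})\rceil$. Suppose first that half of the queues are deeper than $m$ at time $t-2$. Then w.h.p. one of them has no tick before $t$, and $M>m$ exceeds every claimed bound.

Otherwise, half of the queues have depth at most $m$. Each has no point and at least $m$ ticks in $[t-2,t-1]$ with probability at least $e^{-d-1}/m!$. So w.h.p. we may take $\alpha=e^{-m^2}$. Apply Lemma 4 with $N=\lfloor(\ln n)/m^3\rfloor$, for which $\zeta^N=n^{-o(1)}$ and $\ln N\sim\ell$. ∎

### 4.3 Upper bounds

Assume uniform stability, with constant $c$. For $x\ge1$ put $A=\lceil e^x\rceil$, and give a point with mark $\xi$ the *cost* $(\ln(1/\xi)-2\ln A)^+$. A queue is *$x$-typical* at time $s$ if

- it was empty at some time in $[s-2A/c,\,s]$, and
- its points in that interval have total cost at most $A+C_1$.

**Lemma 6.** *For a suitable constant $C_1$, the following holds w.h.p. For all $1\le x\le\ell-1$ and $s\in[-\ln^2n,0]$, fewer than $n\exp(-e^x)$ queues are not $x$-typical at time $s$. At time 0, every queue is $(\ell+1)$-typical.*

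*Proof.* Let $\theta=1-1/A$. One point satisfies $\mathbb E[e^{\theta\,\mathrm{cost}}]-1=A^{-2}(A-1)\le1/A$. So the total cost in an interval of length $2A/c+1$ has $\theta$-exponential moment at most $e^{d(2/c+1)}$. For large $C_1$, it exceeds $A+C_1$ with probability at most $e^{-A}/8$. These events are independent across queues.

If $x\le\ell-1$, then $ne^{-A}\ge\sqrt n$. By a Chernoff bound, at most $ne^{-A}/4$ queues exceed the cost limit, simultaneously for all such integers $A$ and all unit intervals of values of $s$. At most $ne^{-2A}+n^{1/3}\le ne^{-A}/2$ further queues fail to have been empty.

For $x=\ell+1$, use a union bound and the last clause of uniform stability. ∎

Let $J_x=[-(\ell-x)\ln^{3/2}n,\,0]$ for $0\le x\le\ell-1$, and let $J_{\ell+1}=\{0\}$. A level $u$ is *$x$-safe for $p$* if, at every time in $J_x$, fewer than $n\exp(-e^x)$ queues have $S_p>u$.

For each fixed $x_0$, some constant is w.h.p. $x$-safe for all $p$ and all $x\le x_0$. To see this, take $T$ to be a large constant in the definition of uniform stability, and apply a Chernoff bound to the numbers of points in intervals of length $T+1$. This will be the base of each induction. By Lemma 6, the inductive step only has to bound the scores of $x$-typical queues during $J_x$.

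Suppose that $u$ is $x'$-safe for $q$. Call a job of priority $q$ *high* if it found $S_q>u+b$ when it joined its queue. Consider an $x$-typical queue at a time in $J_x$, where $x-x'$ is at least a positive constant. All its jobs arrived during $J_{x'}$, because $2A/c=O(\ln n)$. By the mark rule,
$$\text{each high job in this queue costs at least }(d-1)e^{x'}-2\ln A. \tag{3}$$
Consequently, if $x$ is large and $x/2\le x'\le x-1$, then
$$\text{the queue holds at most }2e^{x-x'}\text{ high jobs of priority }q. \tag{4}$$
Among the other jobs of priority $q$, the last to arrive saw all the earlier ones. Hence
$$w_{qq}X_{i,q}\le u+b+w_{qq}(1+2e^{x-x'}). \tag{5}$$

*Proof of the upper bounds in Theorem 1.* We construct $x$-safe levels for $x\le\ell-1$. In each case $B$ is a constant large enough to cover the base of the induction.

*Height 1.* Here $S_p=S_\Gamma$ for all $p\in\Gamma$, and one job has weight at most 1. Fix $\beta\in(1,d)$, and choose $m$ with $(d-1)\sum_{j=1}^m\beta^{-j}>1$. We claim that $u(x)=B+(1+b)x/\ln\beta$ is $x$-safe.

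Suppose that an $x$-typical queue has $S_\Gamma>u(x)$. List its jobs from $\Gamma$ in order of arrival. For $1\le j\le m$, consider the job that first takes the running weight above $u(x)-(j-1)(1+b)$. These $m$ jobs are distinct, and the $j$th found $S_\Gamma>u(x-j\ln\beta)+b$. By (3), their total cost is at least
$$(d-1)e^x\sum_{j=1}^m\beta^{-j}-2m\ln A .$$
This exceeds $A+C_1$ for large $x$, a contradiction. Since $\beta$ may be arbitrarily close to $d$, we obtain the constant $\bar c_\Gamma$.

*Height $r\ge2$, all reachable groups consistent.* Fix $c^*>\bar c_\Gamma$. We claim that $u(x)=B+c^*\phi_r(x)$ is $x$-safe for all members of $\Gamma$, for $x\ge3$.

Consider an $x$-typical queue. For each $q\notin\Gamma$ reachable from $\Gamma$, use induction on height and (5) with $x'=x-1$. For any fixed $\varepsilon>0$ and large $x$, this gives
$$w_{qq}X_{i,q}\le(\bar c_q+\varepsilon)\phi_{r(q)}(x).$$
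For the members of $\Gamma$, take $x'=x-\ln(x^{r-1}/\ln^rx)$. By (4), the queue holds $o(\phi_{r-1}(x))$ high jobs from $\Gamma$. Its other jobs from $\Gamma$ have total weight at most $u(x')+b+1$, since the last of them saw the rest. So for $p\in\Gamma$,
$$S_p\le u(x')+\big(r(r-1)\bar c_\Gamma+C\varepsilon\big)\phi_{r-1}(x).$$
By (2), this is at most $u(x)$ when $\varepsilon$ is small and $x\ge x_0$, where $x_0$ does not depend on $B$.

*An inconsistent group.* Fix $\gamma_p<\gamma'<\gamma''$, take $v$ from Lemma 3, and let $\psi(x)=\exp\sqrt{2x\ln\gamma''}$. We claim that $B\psi(x)v_q$ is $x$-safe for every $q\in D(p)$.

Take $x'=x-\ln\psi(x)$. Concavity of the square root gives $\psi(x')\le\psi(x)/\gamma''$. By (4), an $x$-typical queue holds at most $2\psi(x)$ high jobs of each priority in $D(p)$.

Discard these jobs, and the jobs of priorities outside $D(p)$. List the remaining priorities in the order in which their last remaining jobs arrived. This list shows that the remaining vector lies in $R(B\psi(x')v+C\mathbf 1)$. Hence, for $q\in D(p)$,
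$$S_q\le\gamma'\big(B\psi(x)/\gamma''+C\big)v_q+C\psi(x).$$
The constants here do not depend on $B$, so the right side is at most $B\psi(x)v_q$ for large $B$. Now let $\gamma''\downarrow\gamma_p$.

*Conclusion.* If $u$ is $x$-safe for $p$, then $Q_p(x)\le u/w_{pp}$. For the remaining range $\ell-1<x\le\ell$, apply (5) to every queue at time 0, with $x=\ell+1$ and $x'=\ell-1$. It gives $Q_p(\ell)\le u/w_{pp}+C$ for any $(\ell-1)$-safe level $u$. Finally, $M\le\sum_pQ_p(\ell)$. ∎

**Significance:** A linear strategy can achieve $M=O(\log\log n)$ only if, after reordering the priorities, $W$ is block diagonal with blocks of rank one. Under uniform stability this condition is also sufficient. Every other linear strategy has $M=\Omega(\ell^2/\ln\ell)$, however light the load, and no tie rule can prevent this.

## 5 Stability

Call a strategy *tiered* if the priorities split into blocks of consecutive priorities, called tiers, such that

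- $w_{pq}>0$ whenever $p$ and $q$ are in the same tier, and
- neither the score nor the tie rule of a priority depends on jobs in lower tiers.

A positive matrix with any tie rule is tiered. So is a lower triangular matrix with random ties.

**Theorem 7.** *A linear strategy is uniformly stable if $\lambda<1/d$. A tiered strategy is uniformly stable for every $\lambda<1$.*

The main difficulty is to show that a queue with a long backlog of low-priority jobs still gets its share of service for them. We derive this from the symmetry of the higher tiers.

### 5.1 Envelopes

Given thresholds $k_j\geq0$ and numbers $\delta_j\in(0,1]$, the *envelope* of a queue is a Markov chain of tier counts driven by that queue's points and ticks. It accepts a point of tier $j$ if it holds fewer than $k_j$ jobs of that tier, or if the mark is at most $\delta_j$. At a tick it serves its highest tier. Envelopes of different queues are independent.

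Call an envelope *good* if some function $\Lambda\ge0$ has bounded increments, vanishes at 0, and has drift at most $-1$ at all other states. Then $|y|\le\Lambda(y)\le C|y|$, and we have two consequences.

- The stationary depth and the time needed to empty have exponential tails. This is the standard argument [9]: for small $\theta>0$, the drift of $e^{\theta\Lambda}$ is at most $-\frac\theta2e^{\theta\Lambda}$ away from 0.
- Two independent copies started at $y$ and $y'$ are simultaneously empty within expected time $C(1+|y|+|y'|)$. Indeed, $\Lambda^2$ has drift at most $C-2\Lambda$. By concavity, $(\Lambda(y)^2+\Lambda(y')^2)^{1/2}$ has drift at most $-1/2$ outside a finite set, and Foster's criterion applies.

**Lemma 8.** *Given a good envelope for the tiers above $j$, there is a $\delta>0$ such that adding tier $j$, with $\delta_j=\delta$ and any threshold $k$, gives a good envelope.*

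*Proof.* Let $B$ be the drift of $\Lambda$ at 0, with $B=0$ if there are no higher tiers. Put $\delta=1/(2d(B+1))$. The function $\Lambda(y)+(B+1)(z-k)^+$ has drift at most $-1/2$ outside the finite set $\{y=0,\ z\le k\}$.

Double this function, and add a large multiple of the expected time spent in that finite set before emptying. The added function is bounded. Away from the empty state, its drift is negative on the finite set and zero elsewhere. ∎

### 5.2 Proof of Theorem 7

We write "w.v.h.p." for probability at least $1-n^{-a}$, for every fixed $a$ and all large $n$. It suffices to prove:

> $(*)$ The system is positive recurrent. There is a good envelope such that, in the joint steady state, w.v.h.p. the tier counts of every queue are at most those of its envelope throughout $[0,1]$.

Indeed, a queue can then stay nonempty only while its envelope does. Uniform stability follows from the independence of the envelopes, their exponential tails, and Chernoff bounds.

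If $d\lambda<1$, treat all jobs as one tier and let the envelope accept every point. It is a stable M/M/1 queue that dominates the depth, so $(*)$ holds.

For a tiered strategy, the first $j$ tiers form a Markov chain, and we prove $(*)$ for it by induction on $j$. We use the following notation.

- $Y_i$ is the state of the higher tiers in queue $i$, $\bar Y_i$ is its envelope, and $\rho$ is their total load. For the first tier, all three are zero.
- $Z_i$ is the number of jobs of tier $j$, and $\lambda'<1-\rho$ is their load.

We run $(Y,\bar Y)$ in steady state. W.v.h.p., throughout any period of polynomial length, $|Y_i|\le|\bar Y_i|\le\ln^2n$ for all $i$, and $\frac1n\sum_i|\bar Y_i|\le C$.

Weights within a tier are positive. So there is an integer $\kappa\ge1$ such that, when a job of tier $j$ joins queue $i$, every probed queue $i'$ satisfies
$$Z_i\le\kappa(Z_{i'}+|Y_{i'}|+1). \tag{6}$$

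**Step 1: every queue gets its share of service.** Let $T\le n$, and let $I_i$ be the time in $[t,t+T]$ during which $Y_i=0$. Write $\mathbb E_t$ for expectation given the past at time $t$. We claim that w.v.h.p., for all $i$,
$$\mathbb E_tI_i\ge(1-\rho)T-C(1+|\bar Y_i(t)|). \tag{7}$$
Counting departures from the higher tiers gives
$$\sum_{i'}(T-\mathbb E_tI_{i'})\le\rho nT+\sum_{i'}|Y_{i'}(t)|.$$
Let $t+\tau$ be the first time from $t$ on at which $Y_i=Y_{i'}=0$. The chain $Y$ is invariant under relabeling the queues, so from then on $i$ and $i'$ are exchangeable. Hence $|\mathbb E_tI_i-\mathbb E_tI_{i'}|\le\mathbb E_t\min(\tau,T)$.

By Markov's inequality, w.v.h.p. the conditional probability that the envelopes fail to dominate during $[t,t+T]$ is at most $1/n$. Section 5.1 therefore gives
$$\mathbb E_t\min(\tau,T)\le C(1+|\bar Y_i(t)|+|\bar Y_{i'}(t)|).$$
Averaging over $i'$ proves (7).

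**Step 2: a polynomial bound.** Start tier $j$ empty. Let $\sigma(L)$ be the upper limit of the time average of $\frac1n\sum_i\Pr(Z_i>L)$. Take an integer $L\ge n$. Below, $\epsilon_n$ denotes quantities smaller than every power of $1/n$, uniformly in $L$.

Departures from levels above $L$ cannot outnumber arrivals at levels at least $L$. Apply (6) to the first probe, which is uniform. It shows that the long-run rate of these arrivals, per queue, is at most $\lambda'\sigma(L/2\kappa)+\epsilon_n$.

A queue with $Z_i(t)>2L$ stays above $L$ for time $\sqrt n$ w.v.h.p. By (7) with $T=\sqrt n$, the upper limit of the rate of these departures is at least $(1-\rho-o(1))\sigma(2L)-\epsilon_n$. Thus
$$\sigma(2L)\le\theta\,\sigma(L/2\kappa)+\epsilon_n$$
for a constant $\theta<1$.

Iterating $O(\ln n)$ times shows that for every $a$ there is an $a'$ with $\sigma(n^{a'})\le n^{-a-1}$. The time averages of the irreducible chain therefore put positive mass on a finite set, so the chain is positive recurrent. In steady state,
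$$\Pr(\max_iZ_i>n^{a'})\le n^{-a}. \tag{8}$$

**Step 3: drift at scale $L$.** Choose $\eta\in(0,1]$ with $\chi:=1-\rho-\lambda'\kappa^\eta>0$. Let $g(z)=\min(z,1)^\eta$ and $f(z)=\int_0^zg$, and put
$$V_L=\frac1n\sum_if(Z_i/L),\qquad G_L=\frac1n\sum_ig(Z_i/L),\qquad H_L=\frac1n\sum_i(Z_i/L-1)^+ .$$
Then $H_L\le V_L\le G_L+H_L$ and $V_{L/2}\le4V_L$.

The function $g$ is nondecreasing and subadditive, and $g(\kappa z)\le\kappa^\eta g(z)$. Applying (6) to the first probe, the drift of $LV_L$ is at most
$$\lambda'\kappa^\eta G_L-\frac1n\sum_i\mathbf 1\{Y_i=0\}\,g(Z_i/L)+\frac Cn\sum_i\Big(\frac{|Y_i|+2}L\Big)^\eta .$$
Integrate over a block $[t,t+T]$ of constant length $T\ge1$. Freezing $g(Z_i/L)$ at its initial value costs at most $((d+1)T/L)^\eta$ in expectation per unit time. By (7), w.v.h.p.
$$L\big(\mathbb E_tV_L(t+T)-V_L(t)\big)\le-\chi TG_L(t)+C+CT(T/L)^\eta .$$

Next we show concentration. Couple two copies of the first $j$ tiers using the same arrivals, probes, tie-breaking randomness and ticks. When their $\ell_1$ distance is $D$, it can grow only at rate $(d+1)D$, and by at most 2 at a time. So a difference of one job has expected size at most $e^{2(d+1)T}$ at the end of the block.

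The martingale $s\mapsto\mathbb E_s[LV_L(t+T)]$ therefore has jumps of size $O(1/n)$, at rate at most $2n$. By Freedman's inequality, it deviates by a given constant with probability $e^{-\Omega(n)}$.

Given $\varepsilon>0$, choose $T$ large and then $L_0$ large. For each $L\ge L_0$, w.v.h.p.
$$V_L(t+T)\le V_L(t)-\frac{\chi T}L\big(G_L(t)-\varepsilon\big). \tag{9}$$
Also, w.v.h.p. $V_L$ moves by at most $3T/L\le\varepsilon$ within the block.

**Step 4: descending through the scales.** Take $\delta$ from Lemma 8, and put $\nu=\frac\delta2f(1/2\kappa)$ and $\varepsilon=\nu/24$. The following statements hold w.v.h.p. over any period of polynomial length, provided that the constant $L_0$ is large enough.

Let $L\ge L_0$. While $V_L\le\nu$, at most $\delta n$ queues have $Z_{i'}+|Y_{i'}|+1\ge L/\kappa$. By (6) and the mark rule, a queue with $Z_i\ge L$ then accepts only points of tier $j$ with mark at most $\delta$.

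Let $\tilde Z_i$ be the count of tier $j$ in the stationary envelope with threshold 0. While $V_L\le\nu$, the positive part of $(Z_i-L)^+-\tilde Z_i$ never increases. If it is nonzero, it falls by one at each tick that finds the envelope empty. Every queue has such a tick in every interval of length $n$. Moreover, $\max_i\tilde Z_i\le n$ and $\frac1n\sum_i\tilde Z_i\le\varepsilon L_0$.

Suppose that at some time $V_L\le\nu/2$ and $\max_iZ_i\le m$. As long as $V_L\le\nu$, the comparison above gives $H_L\le\nu/2+\varepsilon$. By (9), $V_L$ does not increase over a block that starts with $V_L\ge\nu/2+2\varepsilon$. Hence $V_L\le\nu/2+4\varepsilon<\nu$ for the rest of the period.

After time $nm$ we have $(Z_i-L)^+\le\tilde Z_i$ for all $i$, and so $H_L\le\varepsilon$. From then on, $V_L$ falls by at least $\chi\varepsilon T/L$ in each block that starts with $V_L\ge3\varepsilon$. Within a further time $O(L)$ we reach $V_L\le3\varepsilon=\nu/8$. At that moment $V_{L/2}\le\nu/2$ and $\max_iZ_i\le L+n$, so the argument can be repeated at scale $L/2$.

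Now fix $a$ and start in steady state. By (8), except with probability $n^{-a}$ we can begin at a polynomially large scale $L=2^kL_0\ge2n^{a'}/\nu$. After polynomial time we reach scale $L_0$, and then $V_{L_0}\le\nu$ for the rest of the period.

Let $\bar Z_i$ be the count of tier $j$ in the envelope with threshold $L_0$, which is good by Lemma 8. As before, $(Z_i-\bar Z_i)^+$ never increases, and it falls at each tick that finds this envelope empty. After a further polynomial time, $Z_i\le\bar Z_i$ for all $i$.

The envelope does not depend on $a$, and the joint process is stationary. This proves $(*)$ and completes the induction. ∎

**Significance:** For tiered strategies, Theorem 1 holds at every subcritical load with no further hypothesis. Its leading terms do not depend on the arrival rates.

## 6 Putting it all together

The four strategies of [7] are linear.

- *TotalThenMine* compares total depths and breaks ties by the job's own priority.
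- *Independent* compares jobs of the same priority and breaks ties at random.
- *MineThenTotal* does the same but breaks ties by total depth.
- *CumulativeThenTotal* compares jobs of the same or higher priority and breaks ties by total depth.

We write *Cumulative* for the last strategy with random ties. For both cumulative strategies, $r(p)=p+1$ and $c_p=1/((p+1)!\,p!\ln d)$.

**Corollary 9.** *Let $K\ge2$ and $b=0$. Each entry below is, w.h.p. and up to a factor $1+o(1)$, a lower bound on $M$ at any given time $t\geq2$, for every $\lambda<1$. It is also an upper bound in steady state for the loads shown.*

| Strategy | Maximum depth | Upper bound proved for |
|---|---|---|
| TotalThenMine | $\ell/\ln d$ | $\lambda<1$ |
| Independent | $K\ell/\ln d$ | $\lambda<1$ |
| MineThenTotal | $K\ell/\ln d$ | $\lambda<1/d$ |
| Cumulative | $\ell^K/\big(K!\,(K-1)!\,\ln d\,(\ln\ell)^{K-1}\big)$ | $\lambda<1$ |
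| CumulativeThenTotal | same as Cumulative | $\lambda<1/d$ |

*Proof.* Under TotalThenMine, the total depths form the classical model, so the upper bound is in [11]. The lower bound follows from the height-1 case of Lemma 5 and the proof of Theorem 2. The other rows follow from Theorems 1, 2 and 7. ∎

The tails separate as well. Under Cumulative in steady state, Theorem 1 shows that the fraction of queues with at least $k$ jobs of the second priority is
$$\exp\Big(-\exp\big((1+o(1))\sqrt{k\ln k\,\ln d}\big)\Big).$$
Here $o(1)$ refers to $k\to\infty$, with $n\to\infty$ first. Under Independent, the corresponding fraction is $\exp(-d^{(1+o(1))k})$.

For the third regime, let two priorities each give weight 1 to their own jobs and weight $w$ to the other's. Maximizing over $R(\mathbf 1)$ gives $F(\mathbf 1)=\gamma\mathbf 1$, where
$$\gamma=1+w-w^2\quad(0<w<1),\qquad\gamma=w\quad(w>1).$$
With random ties, the strategy is tiered for every $w\geq0$. So at every $\lambda<1$, the steady-state maximum depth is $\Theta(\ell)$ for $w\in\{0,1\}$, and $\exp((1+o(1))\sqrt{2\ell\ln\gamma})$ for every other $w$. Each proper mixture of "count my own jobs" and "count all jobs" is asymptotically worse than both.

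These separations are asymptotic. At $n=1000$ we have $\ell<2$, so they do not conflict with the simulations in [7].

## 7 Related work

### 7.1 Balanced allocation and its methods

Azar, Broder, Karlin and Upfal [1] introduced the layered induction on which Section 4.3 builds. The queueing model is due to Vvedenskaya, Dobrushin and Karpelevich [15] and to Mitzenmacher [12]. Luczak and McDiarmid [11] determined its maximum depth.

Our price of a state is the size of a witness tree in the sense of [5, 14], used here for lower bounds. Lemma 3 uses standard ideas from the theory of monotone homogeneous maps [8]. The recursion behind the third regime resembles the one in Mahler's partition problem [6].

### 7.2 Priorities

The model and the four strategies come from [7], which also reviews earlier two-priority systems. That paper proposes an exact stationary formula for Independent, and we do not use it. Its derivation treats the counts of different priorities as independent, which already fails for $d=1$. Theorem 1 does confirm the exponent $d^{(1+o(1))k}$ that the formula predicts.

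Mitzenmacher and Dell'Amico [13] simulate selfish jobs that minimize their own wait under size-based scheduling. Cumulative is the analogous rule for fixed priorities. Broder and Mitzenmacher [4] study balls that are random 0–1 vectors. We know of no earlier classification of strategies in which the measure of load depends on the job's class.

### 7.3 Other obstacles to doubly exponential decay

The closest mechanism is the comparison noise of Los and Sauerwald [10], who found the factor $b/\ln b$. Comparison errors in queues are studied in [2, 7]. In those works the error is imposed from outside. Here it is produced by the other priorities and grows along the tail.

Bramson, Lu and Prabhakar [3] obtain a different trichotomy of tails, caused by power-law service times. All three of our regimes occur with exponential service and exact, current information.

## 8 Conclusions

Among linear strategies, the $O(\log\log n)$ guarantee requires priorities either to share a measure of load or to ignore each other. For uniformly stable strategies, one-way dependence multiplies the maximum depth by a factor of order $\ell/\ln\ell$ per level. Inconsistent mutual dependence raises it to $\exp(\Theta(\sqrt\ell))$.

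We have not proved uniform stability for non-tiered strategies when $1/d\le\lambda<1$. Proving it for MineThenTotal and CumulativeThenTotal would extend their upper bounds in Corollary 9 to all loads.

## References

1. Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. *SIAM J. Comput.* 29, 1999.
2. S. Bhambay, A. Mukhopadhyay and T. Vasantam. The impact of load comparison errors on the power-of-$d$ load balancing. *Performance Evaluation* 164, 2024.
3. M. Bramson, Y. Lu and B. Prabhakar. Decay of tails at equilibrium for FIFO join the shortest queue networks. *Ann. Appl. Probab.* 23, 2013.
4. A. Broder and M. Mitzenmacher. Multidimensional balanced allocations. *SODA*, 2005.
5. R. Cole, A. Frieze, B. Maggs, M. Mitzenmacher, A. Richa, R. Sitaraman and E. Upfal. On balls and bins with deletions. *RANDOM*, 1998.
6. N. G. de Bruijn. On Mahler's partition problem. *Indag. Math.* 10, 1948.
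7. A. Diwan, P. Raghavan and E. Upfal. Balanced allocation: considerations from large scale service environments. arXiv:2601.10874, 2026.
8. S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.* 356, 2004.
9. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
10. D. Los and T. Sauerwald. Balanced allocations with the choice of noise. arXiv:2206.07503, 2022.
11. M. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. *Ann. Probab.* 34, 2006.
12. M. Mitzenmacher. The power of two choices in randomized load balancing. *IEEE Trans. Parallel Distrib. Syst.* 12, 2001.
13. M. Mitzenmacher and M. Dell'Amico. The supermarket model with known and predicted service times. arXiv:1905.12155, 2019.
14. B. Vöcking. How asymmetry helps load balancing. *J. ACM* 50, 2003.
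15. N. Vvedenskaya, R. Dobrushin and F. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. *Probl. Inf. Transm.* 32, 1996.
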